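# OPTIMAL LOWER BOUNDS ON THE CHAOS REMAINDER FOR BOUNDED REGRESSION ONTO A POISSON POINT PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Poisson point process with finite non-atomic mean measure, let $Y$ be bounded, and assume that $r(X)=\mathbb E(Y|X)$ is not constant. The risk of any estimate built on the first $N$ chaos is at least $R_N$, the squared norm of the remainder of the Wiener–Itô expansion of $r(X)$. We prove that $R_N\ge c^N(N!)^{-3}$ for some $c>0$ and infinitely many $N$, and that $\ln(1/R_N)=o(N^2\ln N)$. Both bounds are optimal. When $r$ is an indicator, the optimal exponent is no longer 3: it equals the exponent $\omega\in[\log_36,2]$ that relates the sensitivity of Boolean functions to their degree. We also find the logarithmic asymptotics of the smallest possible remainder as the variance tends to zero. Consequently, with the truncation order of Cadre and Truquet, no estimate has a polynomial rate on such a model, and their logarithmic rate can be improved by a factor 3 on some models but never by more.

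**Mathematics Subject Classification.** 62G08, 60G55, 60H07.

**Keywords and phrases.** Regression estimation, Poisson point process, Wiener–Itô decomposition, lower bounds, degree of Boolean functions.

## 1. Introduction

### 1.1. Chaos estimates of the regression function

Consider a Poisson point process $X$ on a compact set $\mathbb X\subset\mathbb R^d$, whose mean measure $\mu$ is non-atomic with mass $\Lambda\in(0,\infty)$, and a square integrable response $Y$. The regression function has the orthogonal expansion

$$r(X)=\mathbb EY+\sum_{k\ge1}\frac1{k!}I_k(f_k),$$

where $I_k$ is the multiple integral with respect to $X-\mu$ and $f_k\in\mathbb L^2(\mu^{\otimes k})$ is symmetric (see [8, 9]). Writing $\|\cdot\|$ for the norm of $\mathbb L^2(\mu^{\otimes k})$, we set

$$w_k=\frac{\|f_k\|^2}{k!},\qquad R_N=R_N(r)=\sum_{k>N}w_k .$$

Cadre and Truquet [5] estimate $r$ from $n$ independent copies of $(X,Y)$ by estimating the first $N$ kernels, with

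$$N=\left\lfloor\sqrt{\frac{2\alpha\ln n}{d\ln_2n}}\right\rfloor,\qquad \ln_2n=\ln\ln n .\tag{1.1}$$

They assume that $Y$ is bounded, which gives $R_N\le C^N/N!$, and they impose regularity conditions on the intensity and on the kernels. For suitable $\alpha$ and bandwidths, and under the further condition $\inf_k\|f_k\|>0$, their estimate satisfies

$$\lim_{n\to\infty}\frac{\ln\mathbb E(\hat r(X)-r(X))^2}{\sqrt{\ln n\ln_2n}}=-\sqrt{\frac\alpha{2d}} .\tag{1.2}$$

The condition on the $\|f_k\|$ serves to rule out models with finitely many chaos. It is a strong one. It forces $R_N=(N!)^{-1+o(1)}$, and since $|f_k|\le2^k\sup|r|$, no bounded response satisfies it when $\Lambda<1/4$. The subsequent works assume either a finite expansion (Cadre, Klutchnikoff and Massiot [4]) or, for a Brownian covariate, an upper bound on its terms (Bertin and Klutchnikoff [1]).

### 1.2. How small can the remainder be?

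We ask what is left of the lower bound in (1.2) when $r$ is only assumed to be bounded and non-constant. It turns out that boundedness, which is used in [5] to bound $R_N$ from above, also bounds it from below. We show that the largest possible value of

$$\liminf_{N\to\infty}\frac{\ln(1/R_N)}{\ln N!}$$

is 3. Among non-constant indicators it is $\omega$, the least number such that every Boolean function of degree $k$ has sensitivity at most $k^\omega$. Nisan and Szegedy [11] proved that $\omega\le2$, and an example of Kushilevitz gives $\omega\ge\log_36$ (see [12] and [7], Example 5.4). We do not compute $\omega$; we prove that the two extremal problems have the same answer. We also obtain optimal bounds that hold for all large $N$, and not only along a subsequence.

The closest earlier results concern the discrete cube and the Gaussian space. For a function of a Gaussian vector with values in $[-1,1]$ and variance $v$, the work of Dinur, Friedgut, Kindler and O'Donnell [6] shows that the Hermite remainder is at least $\exp(-CN^2\ln N/v)$. O'Donnell and Zhao ([13], Corollary 3.8) removed the logarithm. On the Poisson space the logarithm is necessary, and we find the leading constant as $v\to0$. The weights $w_k$ of Poisson functionals are studied in [2] in connection with noise sensitivity, but we know of no earlier lower bound on their decay that rests on boundedness alone.

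Section 2 presents the examples and the results. Section 3 contains the proofs, and auxiliary facts are gathered in Section 4.

## 2. Remainder and risk

### 2.1. Model and heuristic

*Notation.* A configuration $\eta$ is a finite sum of Dirac masses on $\mathbb X$, its number of points is $|\eta|$, and $\emptyset$ is the empty configuration. For $x\in\mathbb X^k$, let

$$D^k_xr(\eta)=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,r\Big(\eta+\sum_{i\in S}\delta_{x_i}\Big),\qquad D=D^1 .$$

Möbius inversion gives

$$r\Big(\eta+\sum_{i=1}^m\delta_{x_i}\Big)=\sum_{S\subset\{1,\dots,m\}}D^{|S|}_{x_S}r(\eta).\tag{2.1}$$

We use the identities (see [8] and [2], Lemma 2.1)

$$f_k(x)=\mathbb ED^k_xr(X),\qquad \mathbb E\|D^kr(X)\|^2=k!\sum_{j\ge k}\binom jkw_j .\tag{2.2}$$

The case $k=1$ contains the Poincaré inequality $\operatorname{var}r(X)\le\mathbb E\|Dr(X)\|^2$.

*Estimates of order $N$.* Let $\mathscr P_N$ be the space of functions

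$$P(\eta)=\sum_{S\subset\eta,\ |S|\le N}g_{|S|}(S),$$

where each $g_k\in\mathbb L^2(\mu^{\otimes k})$ is symmetric. Such a function satisfies $D^kP=0$ for $k>N$. Since $\mu$ is finite, expanding $(X-\mu)^{\otimes k}$ shows that $\mathscr P_N$ is the sum of the chaos of order at most $N$. Hence

$$R_N=\min_{P\in\mathscr P_N}\mathbb E(r(X)-P(X))^2 .$$

An estimate $\hat r$ has *order* $N=N(n)$ if it belongs to $\mathscr P_N$ for every value of the sample. This is true of the estimate of [5], whatever its kernels and bandwidths. With $X$ independent of the sample, we then have

$$\mathbb E(\hat r(X)-r(X))^2\ge R_N.\tag{2.3}$$

*Heuristic.* Add to $X$ an independent Poisson process with mean measure $tg\mu$, and let $u(t)$ be the resulting mean of $r$. The function $u$ is entire and bounded on $\mathbb R_+$. If $w_k$ is of order $(k!)^{-\gamma}$, its Taylor coefficients are at most of order $(k!)^{-(\gamma+1)/2}$. A non-constant entire function that is bounded on a half-line has order at least $1/2$, so $\gamma\le3$, and the borderline case should resemble $\cos\sqrt t$. For an indicator there is one more constraint: the differences $D^k_xr$ are integers, so they can be small in norm only by vanishing for most $x$.

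### 2.2. Construction of the examples

*A bounded example.* For $s\in(0,1)$, let

$$\theta_k=\frac{(-4s^2)^kk!}{(2k)!},\qquad p_m(s)=\sum_{k=0}^m\binom mk\theta_k,\qquad \Gamma_s=\frac{e^{s^2/2}}{\sqrt{1-s^2}} .$$

Thus $p_m$ is the Hermite polynomial of degree $2m$, normalized by $p_m(0)=1$. We define

$$r_s(\eta)=\frac12+\frac{p_{|\eta|}(s)}{2\Gamma_s}.$$

By Lemma 4.2, $r_s$ takes its values in $[0,1]$. Like any bounded function of $|\eta|$, it has constant kernels, so it satisfies the Lipschitz assumption on the kernels made in [5].

*The exponent $\omega$.* Call $F:\{0,1\}^m\to\{0,1\}$ *admissible* if $F(0)=0$ and $F=1$ at the $m$ unit vectors. Its degree is that of its multilinear expansion over $\mathbb R$. Let $\sigma(k)$ be the largest $m$ for which an admissible function of degree at most $k$ exists. By fixing and negating variables, and negating the function, one sees that $\sigma(k)$ is also the largest sensitivity of a Boolean function of degree at most $k$.

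We have $k\le\sigma(k)\le2k^2$, by the OR function and by [11]. Moreover $\sigma$ is nondecreasing, and composition gives $\sigma(k\ell)\ge\sigma(k)\sigma(\ell)$. Comparing $k$ with the powers of a fixed integer, we obtain

$$\omega:=\sup_{k\ge2}\frac{\ln\sigma(k)}{\ln k}=\lim_{k\to\infty}\frac{\ln\sigma(k)}{\ln k}.\tag{2.4}$$

*A binary example.* Composing admissible functions is the device used in [11, 12] to separate sensitivity from degree. Here we compose infinitely many of them.

For $\ell\ge1$, take an admissible $F_\ell$ with $\sigma(\ell+1)$ variables and degree at most $\ell+1$. Start from the partition $\mathscr C_0=\{\mathbb X\}$, and obtain $\mathscr C_\ell$ by cutting each cell of $\mathscr C_{\ell-1}$ into $\sigma(\ell+1)$ Borel sets of equal measure. Let $G_0(z)=z$. Obtain $G_\ell$ from $G_{\ell-1}$ by replacing the variable of each cell of $\mathscr C_{\ell-1}$ with $F_\ell$ applied to the variables of its subcells.

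If the points of $\eta$ lie in distinct cells of some $\mathscr C_\ell$, we say that $\eta$ is *separated* and we set

$$r_*(\eta)=G_\ell\big((\eta(C))_{C\in\mathscr C_\ell}\big).$$

By admissibility, the value does not depend on the choice of $\ell$. The process $X$ is almost surely separated, and we set $r_*=0$ on the other configurations. Since $r_*(\emptyset)=0$ and $r_*(\delta_x)=1$, the variable $r_*(X)$ is not constant.

### 2.3. Results

We say that $r$ is non-constant if $\operatorname{var}r(X)>0$. Each statement specifies which of the following assumptions it uses.

**A1.** $\mathbb E\exp\big(c|Y|\ln(1+|Y|)\big)<\infty$ for every $c>0$.

**A2.** $0\le Y\le1$.

**A3.** $r(X)\in\{0,1\}$ almost surely.

Any bounded response satisfies A1, and satisfies A2 after an affine change. Under A2 or A3, we fix a version of $r$ with all its values in $[0,1]$ or $\{0,1\}$ respectively. No smoothness is assumed. For $\gamma\ge1$, let

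$$\kappa_\gamma(r)=\limsup_{N\to\infty}\big((N!)^\gamma R_N\big)^{1/N}\in[0,\infty].$$

**Theorem 2.1.**

(i) *If A1 holds and $r$ is non-constant, then $\kappa_3(r)>0$.*

(ii) *If A2 holds then, almost surely, the positive and negative parts of $Dr(X)$ satisfy*
$$\|(Dr(X))_\pm\|^2\le\kappa_3(r).\tag{2.5}$$
*In particular, $\kappa_3(r)\ge\frac12\operatorname{var}r(X)$.*

(iii) *We have $\big((N!)^3R_N(r_s)\big)^{1/N}\to\Lambda s^4$ and $\|(Dr_s(\emptyset))_-\|^2=\Lambda s^4/\Gamma_s^2$.*

Hence the exponent 3 is optimal, and so is the constant in (2.5), because $\Gamma_s\to1$ as $s\to0$. Assumption A1 cannot be reduced to a single value of $c$: the response $Y=|X|/(2c)$ has the required moment, and $R_1=0$. Note also that, by (i), a model with finitely many chaos and a bounded or sub-Gaussian response must have a constant regression function.

**Theorem 2.2.**

(i) *If A3 holds then, almost surely,*
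$$\mu\{x:D_xr(X)\ne0\}\le e^\omega\kappa_\omega(r).$$
*In particular, $\kappa_\omega(r)\ge e^{-\omega}\operatorname{var}r(X)$.*

(ii) *We have $R_N(r_*)\le(N!)^{-\omega+o(1)}$.*

Theorems 2.1 and 2.2 bound $R_N$ from below for infinitely many $N$. At a prescribed order the remainder can be much smaller. Define

$$R^*_N(v)=\inf\{R_N(r):\ 0\le r\le1,\ \operatorname{var}r(X)\ge v\}.$$

**Theorem 2.3.** *Fix $\mu$ and let $L=N^2\sqrt{\Lambda/v}$. As $v\to0$, uniformly in $N\ge1$,*
$$\ln R^*_N(v)=-(1+o(1))\,L\ln L .$$

For a small fixed $v$, the exponent is thus of order $N^2\ln N$, against $N^2$ in the Gaussian space [13]. The extremal functions depend on $N$, and no single function reaches this order, even along a subsequence.

**Theorem 2.4.**

(i) *If A2 holds and $r$ is non-constant, then $\ln(1/R_N)=o(N^2\ln N)$.*

(ii) *Let $N_j\to\infty$ and $\varepsilon_j\to0$. There is a non-constant $r$ with values in $[0,1]$, depending only on $|\eta|$, such that $R_{N_j}\le\exp(-\varepsilon_jN_j^2\ln N_j)$ for infinitely many $j$.*

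We now return to estimation.

**Corollary 2.5.** *Let $r$ be non-constant and let $\hat r$ be an estimate of order $N(n)$.*

(i) *If A1 holds and $N(n)$ is given by (1.1), then*
$$\limsup_{n\to\infty}\frac{\ln\mathbb E(\hat r(X)-r(X))^2}{\sqrt{\ln n\ln_2n}}\ge-3\sqrt{\frac\alpha{2d}} .\tag{2.6}$$
*Under A3, the factor 3 can be replaced with $\omega$.*

(ii) *If A2 holds and $N(n)=O(\sqrt{\ln n/\ln_2n})$, then $n^\varepsilon\,\mathbb E(\hat r(X)-r(X))^2\to\infty$ for every $\varepsilon>0$.*

*Conversely, suppose that $\Lambda$ is known.*

(iii) *If A2 holds and $r=r_s$, some estimate of order (1.1) attains (2.6) as a limit.*

(iv) *If $N(n)/\sqrt{\ln n/\ln_2n}$ is unbounded, there are a non-constant model satisfying A2 and an estimate of order $N(n)$ whose risk is at most $(2+\ln n)/n$ for infinitely many $n$.*

The order (1.1) therefore has exactly the largest growth for which polynomial rates are excluded on every bounded non-constant model and along every subsequence. These lower bounds hold model by model and concern estimates of a prescribed order. They are not minimax bounds over all estimates.

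**Remark 2.6.** For $r=r_s$, the estimate of [5] itself attains (2.6) when A2 holds, $\mathbb X$ is a cube, the intensity is positive and Lipschitz, and $3\alpha<2/(d+6)$. Indeed, by inequalities (3.1) and (3.3) of [5], its squared error on the first $N$ chaos is at most $C^Nh$, provided that its tuning parameters $h,b,\rho$ vanish, that $nb^{d+2}$, $nh^{dN+1}$ and $nb^d\rho^3/N$ are bounded away from zero, and that $b^2+\rho=O(h^{dN+1})$. Take
$$h=e^{-3N\ln N},\qquad b^2=\rho=n^{-\beta},\qquad 3\alpha<\beta<2/(d+6).$$
Then $h^{dN+1}=n^{-3\alpha+o(1)}$ and these conditions hold. The risk lies between $R_N$ and $3(1/n+C^Nh+R_N)$, so it equals $(N!)^{-3+o(1)}$.

## 3. Proofs of Theorems 2.1–2.4 and Corollary 2.5

Below, $C$ denotes a constant that may change from line to line, and $\nu=\mu/\Lambda$. We shall use the bound

$$\mathbb E\binom{|X|}m^2\le\mathbb E\,2^{|X|}\binom{|X|}m=e^\Lambda\frac{(2\Lambda)^m}{m!}.\tag{3.1}$$

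The next lemma transfers the decay of the remainder to the differences of $r$ at a fixed configuration. It is proved at the end of the section.

**Lemma 3.1.** *Let $\gamma\ge1$ and $\kappa_\gamma(r)<A<\infty$. For almost every $\eta$ under the law of $X$, there is $C_\eta<\infty$ such that*
$$\|D^kr(\eta)\|^2\le C_\eta A^k(k!)^{1-\gamma}\quad\text{for all }k\ge1 .$$

**Proof of Theorem 2.1.** (i) Suppose that $\kappa_3(r)=0$. By Lemma 4.1, there is a bounded $g\ge0$ such that $u(t)=\mathbb Er(X+\Pi_t)=\sum_ku_kt^k$ is non-constant, where $\Pi_t$ has mean measure $tg\mu$. We normalize $\|g\|=1$. For every $A>0$, we have
$$|u_k|\le\sqrt{w_k/k!}\le C_AA^{k/2}(k!)^{-2}.$$
Moreover,

$$\sum_{k\ge0}\frac{A^{k/2}|z|^{2k}}{(k!)^2}\le\exp\big(2A^{1/4}|z|\big).\tag{3.2}$$

Hence $V(z)=(u(z^2)-u(0))/z^2$ is entire of exponential type zero.

The relative entropy of the law of $X+\Pi_t$ with respect to that of $X$ is
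$$\int\big((1+tg)\ln(1+tg)-tg\big)\,d\mu\le Ct\ln t,\qquad t\ge2 .$$
The function $\Psi(y)=|y|\ln(1+|y|)$ is convex. Jensen's inequality and the entropy inequality therefore give, for every $c>0$,
$$c\Psi(u(t))\le c\,\mathbb E\Psi(r(X+\Pi_t))\le Ct\ln t+\ln\mathbb Ee^{c\Psi(r(X))}\le Ct\ln t+\ln\mathbb Ee^{c\Psi(Y)} .$$
Here $C$ does not depend on $c$, so A1 yields $u(t)=o(t)$ as $t\to+\infty$. Thus $V$ is bounded on $\mathbb R$ and vanishes at infinity. By Bernstein's inequality (4.1), $V=0$. Then $u$ is constant, which is a contradiction.

(ii) We may assume $\kappa_3(r)<\infty$. Take $A>\kappa_3(r)$, a configuration $\eta$ as in Lemma 3.1, and a bounded $g\ge0$ with $\|g\|=1$. Set
$$U(z)=-\frac12+\sum_{k\ge0}\frac{z^{2k}}{k!}\langle D^kr(\eta),g^{\otimes k}\rangle .$$
By Lemma 3.1 and (3.2), $U$ has exponential type at most $2A^{1/4}$. By Lemma 4.1, $|U|\le1/2$ on $\mathbb R$. Two applications of (4.1) give
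$$2|\langle Dr(\eta),g\rangle|=|U''(0)|\le2\sqrt A .$$
Choose $g$ proportional to $(Dr(\eta))_\pm$, when this function is nonzero, and let $A$ decrease to $\kappa_3(r)$ along a sequence. This proves (2.5). The last assertion follows from the Poincaré inequality.

(iii) The $k$th difference of the sequence $m\mapsto p_m(s)$ is $\sum_i\binom mi\theta_{k+i}$. By (2.2), the kernel $f_k$ of $r_s$ is the constant
$$\frac1{2\Gamma_s}\sum_{i\ge0}\theta_{k+i}\frac{\Lambda^i}{i!}=\frac{\theta_k}{2\Gamma_s}\big(1+O(1/k)\big),$$
where we used $\theta_{k+1}/\theta_k=-2s^2/(2k+1)$. Consequently,
$$(k!)^3w_k\sim\frac{(16\Lambda s^4)^k}{4\Gamma_s^2}\binom{2k}k^{-2}.$$
It follows that $R_N\sim w_{N+1}$, and the limit is obtained from $\binom{2k}k^{1/k}\to4$. Finally, $D_xr_s(\emptyset)=\theta_1/(2\Gamma_s)=-s^2/\Gamma_s$. ∎

**Proof of Theorem 2.2.** (i) We may assume $\kappa_\omega(r)<\infty$. Take $A>\kappa_\omega(r)$ and $\eta$ as in Lemma 3.1. Let $B=\{x:D_xr(\eta)\ne0\}$, and suppose that $b=\mu(B)>0$.

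For $m\ge2$ and $x\in B^m$, the function
$$F(z)=\Big|r\Big(\eta+\sum_{i=1}^mz_i\delta_{x_i}\Big)-r(\eta)\Big|,\qquad z\in\{0,1\}^m,$$
is admissible. Its degree is at least 2, since $z_1+\dots+z_m$ is not Boolean, and so it is at least $m^{1/\omega}$ by (2.4). The expression inside the absolute value has constant sign. By (2.1), the coefficient of a non-empty monomial $\prod_{i\in S}z_i$ in $F$ is therefore the integer $\pm D^{|S|}_{x_S}r(\eta)$. Hence
$$\sum_{|S|\ge m^{1/\omega}}\big(D^{|S|}_{x_S}r(\eta)\big)^2\ge1 .$$
Averaging over $x\in B^m$, we get
$$1\le\sum_{k\ge m^{1/\omega}}\binom mk\frac{\|D^kr(\eta)\|^2}{b^k}\le C_\eta\sum_{k\ge m^{1/\omega}}\frac{(mA/b)^k}{(k!)^\omega}\le C_\eta\sum_{k\ge m^{1/\omega}}\Big(\frac{e^\omega A}b\Big)^k,$$
because $(k!)^\omega\ge(k/e)^{\omega k}\ge m^ke^{-\omega k}$ in this range. Letting $m\to\infty$ shows that $b\le e^\omega A$. We conclude by letting $A$ decrease to $\kappa_\omega(r)$ and applying the Poincaré inequality.

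(ii) The partition $\mathscr C_\ell$ has $M_\ell=\sigma(2)\cdots\sigma(\ell+1)$ cells, and $G_\ell$ has degree at most $K_\ell=(\ell+1)!\le M_\ell$. By (2.4), $\ln M_\ell\sim\omega\ln K_\ell$.

Let $c_k(x)=D^k_xr_*(\emptyset)$, and suppose that the points $x_1,\dots,x_k$ are separated. Fix $\ell$. On the subsets of these points, $r_*$ is $G_\ell$ evaluated at Boolean values indexed by $\mathscr C_\ell$, and the value of a cell depends only on the selected points lying in that cell. If the points occupy more than $K_\ell$ cells, each monomial of $G_\ell$ is unaffected by at least one of the points, and so it is annihilated by $D^k_x$. Thus $c_k(x)\ne0$ requires that all the points lie in some $K_\ell$ cells, which gives
$$q_k:=\nu^{\otimes k}(c_k\ne0)\le\binom{M_\ell}{K_\ell}\Big(\frac{K_\ell}{M_\ell}\Big)^k\le e^{K_\ell}\Big(\frac{K_\ell}{M_\ell}\Big)^{k-K_\ell}.$$
Take the largest $\ell$ such that $K_\ell\le k/\ln k$. Since $\ln K_{\ell+1}\sim\ln K_\ell$, we have $\ln K_\ell\sim\ln k$. Therefore $q_k\le(k!)^{1-\omega+o(1)}$.

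Set $U_k(\eta)=\sum_{S\subset\eta,\,|S|=k}c_k(S)$. By (2.1), $r_*=\sum_kU_k$, and the terms with $k\le N$ belong to $\mathscr P_N$. Given $|X|$, the points of $X$ are independent with law $\nu$. The Cauchy–Schwarz inequality, the bound $|c_k|\le2^k$ and (3.1) then give
$$\mathbb EU_k(X)^2\le4^kq_k\,\mathbb E\binom{|X|}k^2\le e^\Lambda\frac{(8\Lambda)^kq_k}{k!}\le(k!)^{-\omega+o(1)} .$$
The result follows from $\sqrt{R_N}\le\sum_{k>N}\big(\mathbb EU_k(X)^2\big)^{1/2}$. ∎

**Proof of Theorem 2.3.** Fix $\varepsilon\in(0,1/6)$ and put $\delta=\sqrt{v/\Lambda}$, which we assume to be at most 1. Then $L=N^2/\delta$ tends to infinity as $v\to0$, uniformly in $N$.

*Lower bound on the remainder.* We adapt the symmetrization argument of [11]. Let $0\le r\le1$ have variance at least $v$, and let $Z$ have law $\nu$ and be independent of $X$. By the Poincaré inequality, $\mathbb E(D_Zr(X))^2\ge\delta^2$. We claim that there is $t\ge1-\varepsilon$ such that
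$$\mathbb P\big(|D_Zr(X)|\ge t\delta\big)\ge4q,\qquad\text{where } q=\frac\varepsilon{16t^3}.$$
Otherwise we would have
$$\delta^{-2}\,\mathbb E(D_Zr(X))^2\le(1-\varepsilon)^2+\int_{1-\varepsilon}^\infty\frac\varepsilon{2t^2}\,dt<1 .$$
Note that $t\delta\le1$. Replacing $r$ with $1-r$ if necessary, we may assume that $\mathbb P(D_Zr(X)\ge t\delta)\ge2q$. Define
$$B(\eta)=\{x:D_xr(\eta)\ge t\delta\},\qquad \mathscr A=\{\eta:\nu(B(\eta))\ge q\}.$$
Since $2q\le\mathbb E\nu(B(X))\le q+\mathbb P(X\in\mathscr A)$, we have $\mathbb P(X\in\mathscr A)\ge q$.

For a square integrable function $G$ and $m\ge0$, let
$$J_m(G)=\mathbb E\bigg[\frac1{\mu(B(X))^m}\int_{B(X)^m}G\Big(X+\sum_{i=1}^m\delta_{x_i}\Big)\mu^{\otimes m}(dx)\ \bigg|\ X\in\mathscr A\bigg].$$
By the multivariate Mecke formula ([9], Theorem 4.4), the Cauchy–Schwarz inequality and (3.1),

$$|J_m(G)|\le\frac{m!}{q^{m+1}\Lambda^m}\,\mathbb E\,|G(X)|\binom{|X|}m\le\Big(\frac{C_0}q\Big)^{m+1}\sqrt{m!\,\mathbb EG(X)^2},\tag{3.3}$$

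where $C_0\ge1$ depends only on $\Lambda$.

Let $P$ be the projection of $r$ onto $\mathscr P_N$. By (2.1), $p(m)=J_m(P)$ is a linear combination of $\binom m0,\dots,\binom mN$, hence a polynomial of degree at most $N$. On the other hand, $0\le J_m(r)\le1$ and $J_1(r)-J_0(r)\ge t\delta$. Set
$$M=1+\bigg\lfloor N^2\Big(1+\frac{1+2\varepsilon\delta}{(t-2\varepsilon)\delta}\Big)\bigg\rfloor .$$
Suppose that $(C_0/q)^{M+1}\sqrt{M!R_N}\le\varepsilon\delta$. Applying (3.3) to $r-P$, we find that $p(0),\dots,p(M)$ lie in $[-\varepsilon\delta,1+\varepsilon\delta]$ and that $p(1)-p(0)\ge(t-2\varepsilon)\delta$. This contradicts Lemma 4.5. Therefore

$$\ln\frac1{R_N}\le\ln M!+2(M+1)\ln\frac{C_0}q+2\ln\frac1{\varepsilon\delta}.\tag{3.4}$$

From $1\le N^2=L\delta\le L/t$ and $t-2\varepsilon\ge t/2$, we get $M+1\le7L/t$. The function $t^{-1}\ln(16C_0t^3/\varepsilon)$ is bounded on $[1-\varepsilon,\infty)$, and $1/\delta\le L$. Hence the last two terms of (3.4) are at most $C(\varepsilon,\Lambda)L$. Moreover,
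$$M\le L\Big(2\delta+\frac{1+2\varepsilon\delta}{1-3\varepsilon}\Big).$$
We conclude that $\ln(1/R^*_N(v))\le\big((1-3\varepsilon)^{-1}+o(1)\big)L\ln L$, uniformly in $N$.

*Upper bound on the remainder.* As in the examples of [6], we truncate a Chebyshev polynomial $T_N$. Now let $M=\lfloor(1-\varepsilon)L\rfloor$, and set $r(\eta)=a(|\eta|)$, where $a(m)=0$ for $m>M$ and
$$a(m)=\frac{1-T_N(1-2m/M)}2=\sin^2\Big(N\arcsin\sqrt{m/M}\Big),\qquad m\le M .$$
For fixed $m$, we have $a(m)/\delta\to m/(1-\varepsilon)$ as $v\to0$, uniformly in $N$. Write the variance as half the mean squared difference of two independent copies. Fatou's lemma gives
$$\liminf\delta^{-2}\operatorname{var}r(X)\ge\Lambda/(1-\varepsilon)^2$$
along any sequence of pairs $(v,N)$ with $v\to0$. So $\operatorname{var}r(X)\ge v$ for all $N$ once $v$ is small. Lemma 4.3 then gives $\ln(1/R^*_N(v))\ge(1-\varepsilon-o(1))L\ln L$. Since $\varepsilon$ is arbitrary, the theorem is proved. ∎

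**Proof of Theorem 2.4.** (i) By Lemma 4.1, choose $g$ such that $u(t)=\mathbb Er(X+\Pi_t)=\sum_ku_kt^k$ is non-constant. Scale it so that $\|g\|\le1$ and $\int g\,d\mu\le1/2$. Then $|u|\le1$ on $\mathbb R_+$. We have $|u_k|\le1/k!$ because $|f_k|\le2^k$, and $|u_k|\le\sqrt{R_N}$ for $k>N$.

Suppose that $R_N\le\exp(-cN^2\ln N)$ for some $c>0$ and all $N$ in an infinite set $\mathscr N$. For $H>0$, an integer $K>N$ and $HN^2\ge1$,

$$\sup_{0\le t\le HN^2}\Big|\sum_{k\le N}u_kt^k\Big|\le1+K(HN^2)^K\sqrt{R_N}+\sum_{k>K}|u_k|(HN^2)^k .\tag{3.5}$$

If $K=K(N)$ can be chosen so that the last two terms vanish along $\mathscr N$, then Markov's inequality (4.2) gives, in the limit,

$$|u_k|\le\frac{(4/H)^k}{(2k)!}\qquad\text{for all }k\ge1 .\tag{3.6}$$

We use this observation twice.

First take $H=c/(16e)$ and $K=\lceil cN^2/8\rceil$. The second term of (3.5) is at most $\exp(-(c/4-o(1))N^2\ln N)$. In the third term, the $k$th summand is at most $(eHN^2/k)^k\le2^{-k}$. Hence $|u_k|\le a^k/(2k)!$ with $a=64e/c$.

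Now let $H>0$ be arbitrary and take $K=\lceil(1+e\sqrt{aH})N\rceil$. The second term is at most $\exp(O(N\ln N)-\frac c2N^2\ln N)$. By the first step, the $k$th summand of the third term is at most $(e^2aHN^2/(4k^2))^k\le4^{-k}$. Thus (3.6) holds for every $H$. Letting $H\to\infty$, we find that $u$ is constant, which is a contradiction.

(ii) We construct $a:\mathbb N\to[-1,1]$ in stages, starting from $a(0)=0$ and $a(1)=1$. Suppose that $a$ is defined on $\{0,\dots,M\}$. For $j$ large, Lemma 4.4 extends it to $\{0,\dots,M_j\}$, where
$$M_j\sim\frac{N_j^2}{M^2(M+1)^2},$$
in such a way that it agrees there with a polynomial of degree at most $N_j$. By Lemma 4.3, whatever values are chosen later, the function $a(|\eta|)$ satisfies
$$R_{N_j}\le4e^{8\Lambda}\frac{(9\Lambda)^{M_j}}{M_j!}.$$
Since $M$ is fixed and $\varepsilon_j\to0$, this is at most $\exp(-\varepsilon_jN_j^2\ln N_j)$ for $j$ large. Choose such a $j$, larger than those already used, and repeat with $M_j$ in place of $M$. The function $r(\eta)=(1+a(|\eta|))/2$ has the required properties. ∎

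**Proof of Corollary 2.5.** The sequence (1.1) takes every large integer value, and it satisfies
$$\ln N!\sim N\ln N\sim\sqrt{\tfrac\alpha{2d}\ln n\ln_2n}.$$
So (i) follows from (2.3) and Theorems 2.1(i) and 2.2(i).

Under the assumption of (ii), we have $N(n)\le N'=\lceil C\sqrt{\ln n/\ln_2n}\rceil$, and $N'^2\ln N'=O(\ln n)$. By Theorem 2.4(i), $R_{N(n)}\ge R_{N'}=n^{-o(1)}$.

For the converse statements, let $(e_k)$ be the orthonormal polynomials of the Poisson law with mean $\Lambda$, and consider the estimate of order $N$
$$\hat r_N(\eta)=\sum_{k=0}^N\Big(\frac1n\sum_{i=1}^nY_ie_k(|X_i|)\Big)e_k(|\eta|).$$
If $r$ depends only on $|\eta|$, its kernels are constant, so its projection onto $\mathscr P_N$ is a polynomial of degree at most $N$ in $|\eta|$. Under A2, each empirical coefficient is unbiased and has variance at most $1/n$. The risk of $\hat r_N$ thus lies between $R_N$ and $R_N+(N+1)/n$. With Theorem 2.1(iii), this proves (iii).

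For (iv), let $N'(n)=\min(N(n),\lfloor\ln n\rfloor)$. There is a sequence $n_j\to\infty$ such that $N_j=N'(n_j)\to\infty$ and $\varepsilon_j=\ln n_j/(N_j^2\ln N_j)\to0$. Theorem 2.4(ii) provides a function $r$ with $R_{N_j}\le1/n_j$ infinitely often. Take $Y=r(X)$ and the estimate $\hat r_{N'(n)}$. ∎

**Proof of Lemma 3.1.** Let $\kappa_\gamma(r)<A'<A$. Since $w_j\le T:=R_{j-1}$, we have $w_j\le CA'^j(j!)^{-\gamma}$ for all $j\ge1$. Using (2.2), the inequality $(k+i)!\ge k!\,i!$ and $\gamma\ge1$, we obtain
$$\mathbb E\|D^kr(X)\|^2\le C\sum_{i\ge0}\frac{A'^{k+i}\,((k+i)!)^{1-\gamma}}{i!}\le Ce^{A'}A'^k(k!)^{1-\gamma}.$$
The series $\sum_kA^{-k}(k!)^{\gamma-1}\|D^kr(X)\|^2$ therefore has finite mean, and it converges almost surely. ∎

## 4. Auxiliary results

### 4.1. Adding a Poisson process

For a bounded $g\ge0$ and $t\ge0$, let $\Pi_t$ be a Poisson process with mean measure $tg\mu$, independent of $X$. The following expansions are standard (see Molchanov and Zuyev [10], and [9]). We include the short proof.

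**Lemma 4.1.** *If $r$ is bounded then, for every $\eta$,*
$$\mathbb Er(\eta+\Pi_t)=\sum_{k\ge0}\frac{t^k}{k!}\langle D^kr(\eta),g^{\otimes k}\rangle .$$
*If $r(X)$ is square integrable, then $\mathbb Er(X+\Pi_t)=\sum_ku_kt^k$, where $u_0=\mathbb Er(X)$ and $u_k=\langle f_k,g^{\otimes k}\rangle/k!$. If moreover $r$ is non-constant, this function of $t$ is non-constant for some $g$.*

*Proof.* Apply (2.1) to the points of $\Pi_t$ and use the Mecke formula. The series converges absolutely because $|D^kr|\le2^k\sup|r|$. This gives the first identity and, after integration in $\eta$, the second one for bounded $r$.

Both sides of the second identity are continuous in $r(X)\in\mathbb L^2$. For the right-hand side, this follows from $|u_k|\le\|g\|^k\sqrt{w_k/k!}$. For the left-hand side, the law of $X+\Pi_t$ has density $e^{-t\int g\,d\mu}\prod_{x\in\eta}(1+tg(x))$ with respect to that of $X$, and this density is square integrable. The identity therefore extends to $\mathbb L^2$.

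Finally, suppose that $u_k=0$ for all $g$ and all $k\ge1$. Take $g=\sum_{i\le k}a_i\mathbf 1_{B_i}$ with $a_i\ge0$, and extract the coefficient of $a_1\cdots a_k$. The integral of $f_k$ over every product $B_1\times\dots\times B_k$ is then zero. Hence all the $f_k$ vanish and $r$ is constant. ∎

### 4.2. Functions of the number of points

**Lemma 4.2.** *For $s\in(0,1)$ and $m\ge0$, we have $|p_m(s)|\le\Gamma_s$.*

*Proof.* We use the classical energy argument for Hermite functions. Comparing coefficients gives $p_m''-2xp_m'+4mp_m=0$. So $\psi(x)=e^{-x^2/2}p_m(x)$ satisfies
$$\psi''+(4m+1-x^2)\psi=0,\qquad\psi(0)=1,\quad\psi'(0)=0 .$$
The function $\psi'^2+(4m+1-x^2)\psi^2$ has derivative $-2x\psi^2$, which is nonpositive on $\mathbb R_+$. Hence
$$\psi(s)^2\le\frac{4m+1}{4m+1-s^2}\le\frac1{1-s^2}.\qquad∎$$

**Lemma 4.3.** *Let $a:\mathbb N\to[-1,1]$ agree on $\{0,\dots,M\}$ with a polynomial $p$ of degree at most $N\le M$. Then $r(\eta)=a(|\eta|)$ satisfies $R_N\le4e^{8\Lambda}(9\Lambda)^M/M!$.*

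*Proof.* For $k\le N$, the $k$th difference of $p$ at 0 is at most $2^k$ in absolute value. Newton's formula gives $|p(m)|\le3^m$ for all $m\in\mathbb N$, and shows that $p(|\eta|)$ belongs to $\mathscr P_N$. Thus
$$R_N\le4\,\mathbb E\,9^{|X|}\mathbf 1_{\{|X|>M\}}\le4\,\mathbb E\,9^{|X|}\binom{|X|}M=4e^{8\Lambda}\frac{(9\Lambda)^M}{M!}.\qquad∎$$

**Lemma 4.4.** *Let $M\ge1$ and $a_0,\dots,a_M\in[-1,1]$. Set $q=\lfloor N/M\rfloor$ and $M'=q^2/(M+1)^2$, and assume that $M'>M$. There is a polynomial $p$ of degree at most $N$ such that $p(i)=a_i$ for $0\le i\le M$, and $|p(m)|\le1$ for every integer $m\in(M,M']$.*

*Proof.* We damp the Lagrange interpolant with a kernel of Fejér type. The polynomial
$$Q(y)=\frac{M'\big(1-T_q(1-2y/M')\big)}{2q^2y}$$
has degree $q-1$. It satisfies $Q(0)=1$, and $0\le Q(y)\le1/((M+1)^2y)$ on $(0,M']$. Let $\ell_0,\dots,\ell_M$ be the Lagrange basis for the nodes $0,\dots,M$, and set
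$$p(y)=\sum_{i=0}^Ma_i\,\ell_i(y)\,Q(y-i)^M .$$
This polynomial interpolates the $a_i$ and has degree at most $Mq\le N$. For an integer $m\in(M,M']$, we have $|\ell_i(m)|\le m^M$ and $m/(m-i)\le M+1$. Hence $|p(m)|\le(M+1)^{1-M}\le1$. ∎

### 4.3. Classical inequalities

If $U$ is entire of exponential type at most $\tau$ and bounded on $\mathbb R$, Bernstein's inequality ([3], Chapter 11) states that

$$\sup_{\mathbb R}|U'|\le\tau\sup_{\mathbb R}|U| .\tag{4.1}$$

If $p$ is a polynomial of degree at most $N$, the inequality of A. and V. Markov (see [14]) states that $\sup_{[-1,1]}|p^{(k)}|\le T_N^{(k)}(1)\sup_{[-1,1]}|p|$. Since $T_N^{(k)}(1)\le N^{2k}2^kk!/(2k)!$, a change of scale gives

$$\frac1{k!}\sup_{[0,M]}|p^{(k)}|\le\frac{(4N^2/M)^k}{(2k)!}\sup_{[0,M]}|p|,\qquad M>0 .\tag{4.2}$$

The following discrete version goes back to Ehlich and Zeller and to Rivlin and Cheney (see [11]).

**Lemma 4.5.** *Let $p$ be a real polynomial of degree at most $N$, and let $M\ge1$ be an integer. If $p(0),\dots,p(M)$ lie in an interval of length $H$ and $|p(1)-p(0)|\ge c>0$, then $M\le N^2(1+H/c)$.*

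*Proof.* Let $c'=\sup_{[0,M]}|p'|$, so that $c'\ge c$. On $[0,M]$, the values of $p$ lie in an interval of length $H+c'$. After subtracting the midpoint of this interval, (4.2) with $k=1$ gives $c'\le N^2(H+c')/M$, and the result follows. ∎

## References

[1] K. Bertin and N. Klutchnikoff, Adaptive regression with Brownian path covariate. arXiv:1907.11284.

[2] C. Bhattacharjee, G. Peccati and D. Yogeshwaran, Spectra of Poisson functionals and applications in continuum percolation. arXiv:2407.13502.

[3] R.P. Boas, *Entire Functions*. Academic Press, New York (1954).

[4] B. Cadre, N. Klutchnikoff and G. Massiot, Minimax regression estimation for Poisson coprocess. *ESAIM: PS* **21** (2017) 138–158.

[5] B. Cadre and L. Truquet, Nonparametric regression estimation onto a Poisson point process covariate. *ESAIM: PS* **19** (2015) 251–267.

[6] I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell, On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* **160** (2007) 389–412.

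[7] P. Hatami, R. Kulkarni and D. Pankratov, Variations on the sensitivity conjecture. arXiv:1011.0354.

[8] G. Last and M.D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields* **150** (2011) 663–690.

[9] G. Last and M.D. Penrose, *Lectures on the Poisson Process*. Cambridge University Press (2017).

[10] I. Molchanov and S. Zuyev, Variational analysis of functionals of Poisson processes. *Math. Oper. Res.* **25** (2000) 485–508.

[11] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** (1994) 301–313.

[12] N. Nisan and A. Wigderson, On rank vs. communication complexity. *Combinatorica* **15** (1995) 557–565.

[13] R. O'Donnell and Y. Zhao, Polynomial bounds for decoupling, with applications. arXiv:1512.01603.

[14] T.J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, New York (1990).
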